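\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem*{problem}{Problem}
\newtheorem*{question}{Question}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Learning quantum Hamiltonians near zero temperature\\ in smoothed polynomial time}
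\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can a Hamiltonian on $n$ qubits be recovered from its Gibbs state when the inverse temperature $\beta$ grows polynomially with $n$? Bakshi, Liu, Moitra, and Tang gave a polynomial-time algorithm for constant $\beta$. The best current bounds scale as $e^{O(\beta)}$, which is optimal in the worst case. We show that this barrier does not survive a tiny random perturbation. Take any finite-range lattice Hamiltonian, in any dimension, and add unknown random terms of constant range and suitable inverse-polynomial strengths. The result can be learned up to scale, to precision $\eps$, in time $\mathrm{poly}(n,\beta,1/\eps)$ from single-qubit measurements. We assume neither weak interactions, nor a spectral gap, nor decay of correlations. Polynomial time also suffices at zero temperature, provided that either the gap is inverse polynomial or the diagonal part of the Hamiltonian is known.

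The proof rests on a lattice Reeh--Schlieder inequality that is uniform in temperature, and on a construction of local unitaries that, to second order, preserve the range of one Hamiltonian while increasing the range of any given competitor. Together they show that the linear constraints of Qi--Ranard and Bairey--Arad--Lindner are polynomially well conditioned.
\end{abstract}

\tableofcontents

\section{Introduction}

Superconductivity, topological order and quantum criticality appear at temperatures far below the strength of the microscopic interactions. One would like to infer those interactions from measurements of the cold system itself. We consider $n$ qubits on a $d$-dimensional lattice with Hamiltonian $H=\sum_a\lambda_aE_a$, where the $E_a$ are the Pauli operators of some constant range. In equilibrium at inverse temperature $\beta$, the state is
\[
\rho_H=\frac{e^{-\beta H}}{\tr e^{-\beta H}}.
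\]
We allow $\beta=\infty$, where $\rho_H$ is the normalized projector onto the ground space. Since $H$ and $2H$ have the same ground states, at very low temperature we can only hope to learn $H$ up to scale.

\begin{problem}[Hamiltonian learning up to scale]
Given $\eps>0$ and copies of $\rho_H$, find a vector $\hat\lambda$ with $|\hat\lambda-\lambda/|\lambda|_2|_2\le\eps$.
\end{problem}

Our interest is in the regime $\beta=\mathrm{poly}(n)$ and in the limit $\beta=\infty$.

\paragraph{Motivation.}
Bakshi, Liu, Moitra, and Tang~\cite{BLMT} motivate Hamiltonian learning by the verification of quantum simulators and annealers, and they note that large annealing speedups require $\beta$ to grow with the system size. Their algorithm is efficient for constant $\beta$. They also identify the obstacle at the other extreme: a ground state may belong to many different local Hamiltonians. If this ambiguity were typical, equilibrium data could not certify such devices at the temperatures where they are meant to operate.

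\paragraph{Prior work.}
At constant temperature the problem is well understood, and the scale can be learned too. Anshu, Arunachalam, Kuwahara, and Soleimanifar~\cite{AAKS} proved polynomial sample complexity, and Haah, Kothari, and Tang~\cite{HKT} gave an optimal algorithm at high temperature. Polynomial time at every constant temperature was achieved in~\cite{BLMT}, with improvements and extensions in~\cite{Nar,CAN,Ber,WYC}. For lattices, Yang~\cite{Yang} recently obtained sample complexity
\[
\widetilde O\big(e^{O(\beta)}\eps^{-2}\log n\big).
\]
Thus the known guarantees are polynomial only for $\beta=O(\log n)$.

In the worst case the exponential is necessary~\cite{HKT}, even up to scale. For example, all the Hamiltonians $-\sum_xh_xZ_x$ with $h_x\in[\frac12,1]$ have Gibbs states within trace distance $ne^{-\beta}$ of the same bit string. A small random change in the $h_x$ does not help.

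There is nevertheless evidence that generic \emph{quantum} Hamiltonians behave differently. Qi and Ranard~\cite{QR} and Bairey, Arad, and Lindner~\cite{BAL} proposed recovering $H$ as the kernel of a matrix of local expectation values, and their methods succeed numerically on ground states. Qi and Ranard also proved that, at a fixed system size, one recoverable example implies that almost every Hamiltonian is recoverable from exact data. The sample complexity, however, is governed by the second-smallest singular value of the matrix, and their argument does not bound it. This leaves the following question.

\begin{question}
\emph{Can generic quantum Hamiltonians be learned in time polynomial in both $n$ and $\beta$?}
\end{question}

\subsection{Our results}

We give a positive answer in the framework of smoothed analysis~\cite{ST}. An adversary chooses a Hamiltonian $H_0$ of range $k$. Each of its coefficients is then perturbed by independent noise of strength $\tau$. In addition, the system has a much weaker random residual interaction, of strength $\sigma$ and constant range $r>12k$. The learner knows neither $H_0$ nor the noise, and has no control over the system.

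\begin{theorem}[Learning in time polynomial in $\beta$; Theorem~\ref{thm:main}, informal]\label{thm:intro}
Let $H_0$ be any Hamiltonian of range $k$, let $\beta\ge1$ and $\tau\in(0,1]$, and let $0<\sigma\le(\tau/n\beta)^C$ for a constant $C$. With probability $99/100$, the perturbed Hamiltonian can be learned up to scale from its Gibbs state using $\mathrm{poly}(1/\sigma,1/\eps)$ copies and time.
\end{theorem}

For any inverse-polynomial $\tau$ and $\sigma$ allowed by the theorem, the cost is $\mathrm{poly}(n,\beta,1/\eps)$. The total perturbation can have operator norm $n^{-100}$. So every lattice Hamiltonian, including frustrated, critical and topologically ordered ones, is the center of a tiny box of Hamiltonians of which most are efficiently learnable. If $H_0$ has a unique ground state with gap $\Delta$ and $\tau$ is small enough to preserve the gap, the theorem holds at $\beta=\infty$ with $1/\Delta$ in place of $\beta$.

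Our second result needs no residual interaction and has no dependence on the temperature or the gap. In exchange, it uses some side information.

\begin{theorem}[Learning at zero temperature without a gap; Theorem~\ref{thm:diag}, informal]
Perturb the coefficients of any $H_0$ of range $k$ by noise of any strength $\tau\in(0,1]$, and suppose that the learner is told the diagonal part of the result. For every $\beta\in[1,\infty]$, all remaining coefficients can be learned to precision $\eps$, with probability $99/100$, using $\mathrm{poly}(n,1/\tau,1/\eps)$ copies and time.
\end{theorem}

\begin{remark}[On the model]
Theorem~\ref{thm:intro} uses both scales of noise, and it needs $\sigma$ to be small. We do not prove it for $\sigma=0$ or for constant $\sigma$. The constants depend only on $d,k,r$, but they are large and we do not compute them.
\end{remark}

\subsection{Technical overview}

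The algorithm is that of~\cite{BAL}. Since $\rho_H$ commutes with $H$, the choice $V=H$ solves the linear system
\begin{equation}\label{eq:system}
\tr(\rho_H[V,A])=0\qquad\text{for all Pauli operators $A$ of constant diameter.}
\end{equation}
We must show that every approximate solution $V$ of range $r$ is close to a multiple of $H$. We know almost nothing about $\rho_H$, so the argument cannot rely on computing any entry of this system.

\paragraph{Ruling out solutions of bounded support.}
The analysis in~\cite{BLMT} uses a ``no small local marginals'' bound, derived from~\cite{AAKS}, which says that no local operator nearly annihilates $\rho_H$. That bound decays as $e^{-O(\beta)}$. We prove a replacement with no dependence on $\beta$. If a local operator annihilates an eigenvector of $H$, then so do its nested commutators with $H$. We show that for a smoothed Hamiltonian, a constant number of these commutators have no common approximate null vector at all. This is a statement about constantly many coefficients, and algebraic geometry reduces it to a single example. It follows that a solution of~\eqref{eq:system} in a bounded region is determined by its coefficients near the boundary.

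\paragraph{Finding perturbations with a known effect.}
For a general perturbation of $H$, we cannot compute the response of the state. The exception is conjugation by a unitary $U=e^{\ii\theta K}$, which conjugates the state and every solution $V$ along with it. Conjugation usually increases the range. Suppose, though, that the Hamiltonian has range $k$ and that $V$ is not proportional to it near a site $x$. We construct a local $K$ such that, to second order in $\theta$, the conjugated Hamiltonian has range $r$ while $UVU^\dagger$ does not. The residual noise explores this direction. As a result, every site at which a solution deviates from $H$ imposes an equation on the noise.

\paragraph{Comparing volume with surface.}
For fixed boundary coefficients, we show that a solution deviating from $H$ at $t$ separated sites exists with probability at most about $\sigma^{t/8}$. We then take a union bound over the boundary coefficients. This succeeds if the deviating sites far outnumber the boundary parameters. That can fail in a given ball, since the large deviations may lie on a thin set surrounded by smaller ones. A counting argument over magnitudes and radii finds a region of constant size, possibly with holes, in which it succeeds.

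\subsection{Further related work}

\paragraph{Generic quantum systems.}
Smoothed analysis has been applied to Hamiltonian learning with a local probe~\cite{CCH} and with restricted control of the dynamics~\cite{GMCCH}. Farajollahpour~\cite{Far} shows, for a fixed finite system, that the Fisher information is exponentially small in $\beta$ along every direction that leaves the ground state unchanged. Our results show that after smoothing a gapped system, the overall scale is the only such direction.

\paragraph{Origins of the techniques.}
The positivity argument in Corollary~\ref{cor:coercive} adapts~\cite[Lemma 8.2]{BLMT}. Passing from one example to a generic statement is also the strategy of~\cite{QR}. We apply it at constant size, which is what gives polynomial bounds. Lemma~\ref{lem:RS} is a lattice analogue of the fact that no local operator annihilates the vacuum of a quantum field theory~\cite{RS}. Our unitaries resemble second-order perturbation gadgets~\cite{OT}, and playing bulk randomness against a boundary recalls~\cite{AW}. Combining nets with small-ball estimates~\cite{RV} and decoupling quadratic forms~\cite{CTV} are standard in random matrix theory.

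\section{Background}

\subsection{Lattice Hamiltonians}

The qubits sit on the torus $\Lambda=(\mathbb Z/L\mathbb Z)^d$, so $n=L^d$. Distances, balls and diameters refer to the $\ell_\infty$ metric, and two sites are adjacent if they are at distance one. We treat $d,k,r$ as constants and assume throughout that $L$ exceeds a sufficiently large constant.

Let $\cP_t$ be the set of non-identity Pauli operators whose support has diameter at most $t$, and let $\cF_t$ be its real span. We write $a\in\cP_t$ for the \emph{term} $E_a$, and we fix one site in the support of each term, called its \emph{anchor}. For $V=\sum_av_aE_a$, we write $\|V\|$ for the operator norm and $|V|_2$ for the Euclidean norm of the coefficients. For operators on $O(1)$ qubits, these norms agree up to constants. The normalized trace is $\ntr$. We write $\langle A\rangle_H=\tr(\rho_HA)$, $[A,B]_0=B$ and $[A,B]_j=[A,[A,B]_{j-1}]$.

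\begin{definition}[Smoothed Hamiltonian]\label{def:smooth}
Let $k\ge1$, $r>12k$ and $\tau,\sigma\in(0,1]$. Let $H_0\in\cF_k$ have coefficients in $[-1,1]$. With all $\zeta_a,\xi_a$ independent and uniform on $[-1,1]$, set
\[
G=H_0+\tau\sum_{a\in\cP_k}\zeta_aE_a,\qquad R=\sum_{a\in\cP_r}\xi_aE_a,\qquad H=G+\sigma R.
\]
The coefficients of $G$ and $H$ are denoted $g_a$ and $\lambda_a$, with $g_a=0$ for $a\notin\cP_k$.
\end{definition}

\subsection{Properties of Gibbs states}

\begin{fact}[Smoothness]\label{fact:smooth}
For $\beta<\infty$, the first and second derivatives of $t\mapsto\rho_{H+tS}$ have trace norm $O(\beta\|S\|)$ and $O(\beta^2\|S\|^2)$. For $\beta=\infty$, the same holds with $1/\Delta$ in place of $\beta$ wherever the ground state is unique and has gap at least $\Delta$.
\end{fact}
\begin{proof}
By Duhamel's formula and H\"older's inequality, the $j$th derivative of $e^{-\beta(H+tS)}$ has trace norm at most $(\beta\|S\|)^j\tr e^{-\beta(H+tS)}$. Now apply the quotient rule. For $\beta=\infty$, differentiate the contour integral of the resolvent over a circle of radius $\Delta/2$. This bounds the operator norms, and the derivatives of a rank-one projector have bounded rank.
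\end{proof}

\begin{fact}[The energy is negative]\label{fact:energy}
For $\beta\in[1,\infty]$ and every term $a$, $\langle H\rangle_H\le-\log\cosh\lambda_a$.
\end{fact}
\begin{proof}
The energy is non-increasing in $\beta$. At $\beta=1$ it is at most $-\log\ntr e^{-H}$, because the entropy is at most $n\log2$. Jensen's inequality on the two eigenspaces of $E_a$ gives $\ntr e^{-H}\ge\cosh\lambda_a$.
\end{proof}

\subsection{Anti-concentration}

\begin{fact}\label{fact:loj}
Let $f\ge0$ be a continuous semialgebraic function on a compact cube, and suppose that a nonzero real polynomial $p$ vanishes wherever $f$ does. Then there are $c,c'>0$ such that $\vol\{f\le t\}\le c't^c$ for all $t>0$.
\end{fact}
\begin{proof}
The \L ojasiewicz inequality~\cite[Corollary 2.6.7]{BCR} gives $|p|^m\le O(f)$ on the cube, for some $m$. The set $\{|p|\le t\}$ has volume $O(t^{1/\max(1,\deg p)})$ by~\cite{CW}.
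\end{proof}

\begin{lemma}[Systems of quadratics]\label{lem:quad}
Let $A$ be any real $m\times m$ matrix, let $b\in\mathbb R^m$, and let $s$ be uniform on $[-1,1]^m$. For all $\eta>0$,
\[
\Pr\big[\,|s_i^2+(As+b)_i|\le\eta\text{ for all }i\,\big]\le(3\eta^{1/4})^m.
\]
\end{lemma}
\begin{proof}
Let $\cE$ be the set of such $s$. If $s,s'\in\cE$, then $u=s+s'$ and $w=s-s'$ lie in $[-2,2]^m$ and satisfy $|(\diag(u)+A)w|_\infty\le2\eta$. Put $p(u)=\det(\diag(u)+A)$. For fixed $u$, the admissible $w$ have volume at most
\[
\min\{4^m,(4\eta)^m/|p(u)|\}\le4^m\eta^{m/2}|p(u)|^{-1/2}.
\]
The polynomial $p$ is affine in each variable, and the coefficient of $u_1\cdots u_m$ is $1$. Since $\int_{-2}^2|\alpha t+\alpha'|^{-1/2}dt\le6|\alpha|^{-1/2}$, integrating one variable at a time gives $\int|p|^{-1/2}\le6^m$. The map $(s,s')\mapsto(u,w)$ increases volume, so $\vol(\cE)^2\le(24\eta^{1/2})^m$. Take square roots and divide by $2^m$.
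\end{proof}

\section{No small local marginals at zero temperature}

In this section we show that the equilibrium states of $G$ detect every local operator, with a bound independent of $\beta$. We begin with one example.

\begin{lemma}[An example]\label{lem:ising}
Consider $\sum_ih_iZ_i+\sum_ih_i'X_iX_{i+1}$ on an open chain of $2q$ qubits, with all coefficients real and nonzero, and suppose that its spectrum is simple. Then every eigenvector has a full-rank marginal on the first $q$ qubits.
\end{lemma}
\begin{proof}
Under the Jordan--Wigner transformation, the Hamiltonian becomes $\sum_j\ii t_j\gamma_j\gamma_{j+1}$, with Majorana operators $\gamma_1,\dots,\gamma_{4q}$ and all $t_j\ne0$. The first $2q$ Majorana operators generate the algebra of the first $q$ qubits. Write $\gamma(u)=\sum_ju_j\gamma_j$ for $u\in\mathbb C^{4q}$. The commutator of the Hamiltonian with $\gamma(u)$ is $\gamma(Tu)$, where $T$ is tridiagonal with nonzero off-diagonal entries.

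Let $e$ be an eigenvector and let $\mathcal N=\{u:\gamma(u)e=0\}$. This space is $T$-invariant. The anticommutation relations give $\sum_ju_ju_j'=0$ for $u,u'\in\mathcal N$, so $\dim\mathcal N\le2q$.

Since the spectrum is simple, $e$ is a fermionic Gaussian state. Its marginal is also Gaussian, and hence is a product of one-mode states after an orthogonal change of $\gamma_1,\dots,\gamma_{2q}$~\cite{Bra}. If the marginal is singular, one of these modes is pure, so $\mathcal N$ contains a nonzero $u$ supported on the first $2q$ coordinates. In the sequence $u,Tu,\dots,T^{2q}u$, the last nonzero coordinate advances by one at each step. These are $2q+1$ independent vectors in $\mathcal N$, a contradiction.
\end{proof}

\begin{lemma}[A lattice Reeh--Schlieder inequality]\label{lem:RS}
For every constant $\ell$ there are constants $J,c$ with the following property. Let $Q$ be a ball of radius $\ell$ and let $\delta\in(0,\frac12)$. With probability at least $1-\delta$ over $G$, every traceless $W$ supported in $Q$ and every vector $\psi$ satisfy
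\[
\sum_{j=1}^J\|[G,W]_j\psi\|^2\ge(\tau\delta)^c\,|W|_2^2\,\|\psi\|^2.
\]
\end{lemma}
\begin{proof}
Extend $Q$ in the positive first coordinate direction to boxes $Q_1\subset Q_2$ of lengths $2\ell+2$ and $4\ell+4$, and put $J=2^{|Q_2|}$. The commutators in the statement are supported in the ball $Q^+$ of radius $\ell+Jk$ concentric with $Q$. They depend only on the vector $g\in[-2,2]^m$ of coefficients of $G$ inside $Q^+$, where $m=O(1)$. It therefore suffices to consider vectors $\psi$ on $Q^+$. Let $f(g)$ be the minimum of the left side over $|W|_2=\|\psi\|=1$. This function is continuous and semialgebraic, and it depends only on $d,k,\ell$.

Let $\mathcal Z$ be the set of $g\in\mathbb C^m$ for which the equations
\begin{equation}\label{eq:null}
[G,W]_j\psi=0\qquad(1\le j\le J)
\end{equation}
have a solution with $\psi\ne0$ and with $W\ne0$ traceless and supported in $Q$. The equations are homogeneous in $W$ and in $\psi$. Projection along a product of projective spaces preserves Zariski closed sets, so $\mathcal Z$ is Zariski closed.

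We exhibit a point outside $\mathcal Z$. Let $G_*$ be a sum of chains as in Lemma~\ref{lem:ising}, one on each line of $Q_2$ in the first direction. Take the fields to be distinct powers of two and the couplings to be small and nonzero. Then $G_*$ has simple spectrum on $Q_2$. Each eigenvector $e$ is a product over the chains, so its marginal on $Q_1$ has full rank. In other words, no nonzero operator on $Q_1$ annihilates $e$.

Suppose that~\eqref{eq:null} holds for $G_*$, and set $W'=[G_*,W]$, which is supported in $Q_1$. Expanding the commutators and using induction, $W'G_*^j\psi=0$ for $0\le j<J$. Every spectral projector $\Pi$ of $G_*$ is a polynomial in $G_*$ of degree less than $J$, so $W'\Pi\psi=0$. Some $\Pi\psi$ is nonzero, and it has the form $e\otimes\psi'$. Hence $W'e=0$, and so $W'=0$. Now $W$ commutes with $G_*$, so $(W-\alpha I)e=0$ for some scalar $\alpha$. Then $W=\alpha I$, and $W=0$ because it is traceless. Thus $G_*\notin\mathcal Z$.

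It follows that a nonzero polynomial vanishes on $\mathcal Z$. Its real or imaginary part is a nonzero real polynomial that vanishes wherever $f$ does. The density of $g$ is at most $\tau^{-m}$, so Fact~\ref{fact:loj} gives $\Pr[f\le t]=O(\tau^{-m}t^{c_0})$ for a constant $c_0>0$. Take $t=(\tau\delta)^c$ with $c$ large.
\end{proof}

\begin{corollary}[Local operators are detected]\label{cor:coercive}
For every constant $\ell$ there is a constant $c$ such that the following holds with probability at least $1-\delta$ over $G$, for $\delta\in(0,\frac12)$. For all $\beta\in[1,\infty]$ and all traceless Hermitian $W$ supported in any ball of radius $\ell$,
\[
\langle[W,[G,W]]\rangle_G\ge(\tau\delta/n)^c\,\|W\|^2.
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:RS} to all $n$ balls, each with failure probability $\delta/n$. Let $\|W\|=1$. In an eigenbasis of $G$, with energies $e_i$ and Gibbs weights $p_i$,
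\[
\langle[W,[G,W]]\rangle_G=\sum_{i,i'}|W_{ii'}|^2(p_i-p_{i'})(e_{i'}-e_i).
\]
For $\nu=|e_i-e_{i'}|>0$ we have $|p_i-p_{i'}|\ge p_i(1-e^{-\nu})\ge p_i\nu/(1+\nu)$. So the sum is at least $\int\frac{\nu^2}{1+\nu}d\mu$, where the measure $\mu$ puts mass $p_i|W_{ii'}|^2$ at $|e_i-e_{i'}|$. Its even moments are
\[
\int\nu^{2j}d\mu=\big\langle[G,W]_j^\dagger[G,W]_j\big\rangle_G,
\]
which are $O(1)$ for each constant $j$ by locality. By Lemma~\ref{lem:RS} and Cauchy--Schwarz,
\[
(\tau\delta/n)^{O(1)}\le\Big(\int\sum_{j=1}^J\nu^{2j}d\mu\Big)^2\le\int\frac{\nu^2}{1+\nu}d\mu\cdot\int(1+\nu)\Big(\sum_{j=1}^J\nu^{2j-1}\Big)^2d\mu.
\]
The last factor is $O(1)$.
\end{proof}

\section{Conjugations that preserve the range of one Hamiltonian}

Our second tool is deterministic and makes no reference to a state.

\begin{lemma}[Separating two Hamiltonians by their range]\label{lem:gadget}
Let $r>12k$, let $G\in\cF_k$ have coefficients in $[-2,2]$, and let $V\in\cF_r$. Let $a,b\in\cP_r$ be anchored within distance $1$ of a site $x$. There is a Hermitian $K$ with $\|K\|\le2$, supported within distance $2r$ of $x$, such that
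\begin{enumerate}
\item $\ii[K,G]$ and $[K,G]_2$ lie in $\cF_r$, and
\item some non-identity Pauli operator $P\notin\cP_r$ has a coefficient in $[K,V]_2$ of magnitude at least $c\,|g_av_b-g_bv_a|$, where $c>0$ is a constant.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $g_av_b\ne g_bv_a$. For any Hermitian $K$, both $\ii[K,G]$ and $[K,G]_2$ are traceless, Hermitian, and supported within distance $k$ of the support of $K$. So the first property holds whenever that support has diameter at most $r-2k$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors.

\paragraph{Case 1: one of the terms, say $b$, has diameter greater than $2k$.}
Then $g_b=0$, so $|g_av_b-g_bv_a|\le2|v_b|$. Choose sites $u,w$ in the support of $b$ and a direction $i$ with $w_i-u_i>2k$, and put $y=u-(r-2k)\mathbf e_i$. The sites $y$ and $w$ are more than $r$ apart. Let $S$ be a single-qubit Pauli operator at $u$ that anticommutes with $E_b$, and let $K=(I+Z_y)S$. The first property holds.

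Take $P=Z_yE_b$. Only terms $E$ of $V$ that touch $w$ can contribute to its coefficient. These terms do not touch $y$, so $[K,E]_2$ equals $8(I+Z_y)E$ if $E$ anticommutes with $S$, and zero otherwise. The coefficient of $P$ is therefore $8v_b$.

\paragraph{Case 2: both terms have diameter at most $2k$.}
Let $\Gamma$ be the ball of radius $4k$ around $x$. For vectors $\phi,\chi$ on $\Gamma$ and an operator $F$, write $F_{\phi\chi}=(\langle\phi|\otimes I)F(|\chi\rangle\otimes I)$, an operator on $\Lambda\setminus\Gamma$. We first find orthonormal $\phi,\chi$ with
\begin{equation}\label{eq:phichi}
G_{\phi\chi}=0,\qquad|\ntr V_{\phi\chi}|\ge c'|g_av_b-g_bv_a|
\end{equation}
for a constant $c'>0$.

Call the two sites $x\pm4k\mathbf e_1$ \emph{flags}. They lie outside the supports of $a$ and $b$, and at distance greater than $k$ from each other and from both anchors. For $t\in\{a,b\}$, let $\chi_t$ be a uniformly random element of the following product basis on $\Gamma$. At the anchor of $t$ we use the eigenbasis of a single-qubit Pauli operator that anticommutes with $E_t$, and elsewhere we use the computational basis. We choose $\chi_a$ and $\chi_b$ to differ at both flags and to be independent otherwise. Put $\phi_t=E_t\chi_t$.

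The product states $\phi_t$ and $\chi_t$ are orthogonal at the anchor of $t$, so only terms touching that anchor contribute to $G_{\phi_t\chi_t}$. These terms lie in $\Gamma$ and avoid the flags. Hence $G_{\phi_t\chi_t}=\alpha_tI$, where $\alpha_t=O(1)$ does not depend on the flags. No term of $G$ touches both flags, so $G_{\phi_a\chi_b}=G_{\phi_b\chi_a}=0$.

Let $\omega_t=\ntr V_{\phi_t\chi_t}$. Averaging over the basis gives $\E\alpha_t=g_t$ and $\E\omega_t=v_t$. Also $\alpha_a$ is independent of $\omega_b$, and $\alpha_b$ is independent of $\omega_a$. Therefore
\[
\E[\alpha_a\omega_b-\alpha_b\omega_a]=g_av_b-g_bv_a.
\]
Fix an outcome with $|\alpha_a\omega_b-\alpha_b\omega_a|\ge|g_av_b-g_bv_a|$. For a sign $\theta=\pm1$, set
\[
\phi=\phi_a+\theta\phi_b,\qquad\chi=\alpha_b\chi_a-\theta\alpha_a\chi_b.
\]
These vectors are orthogonal, have norm $O(1)$, and satisfy $G_{\phi\chi}=0$. The average of $\ntr V_{\phi\chi}$ over the two signs is $\alpha_b\omega_a-\alpha_a\omega_b$. Choosing the better sign and normalizing proves~\eqref{eq:phichi}.

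Now let $y=x-(r-6k)\mathbf e_1$ and $z=x+(r-6k)\mathbf e_1$. Since $r>12k$, these sites lie outside $\Gamma$ and are more than $r$ apart. Define
\[
K_1=|\phi\rangle\langle\phi|\otimes Z_y,\qquad K_2=|\chi\rangle\langle\chi|\otimes Z_z,\qquad K_\pm=K_1\pm K_2.
\]
Each of $K_1,K_2$ has support of diameter at most $r-2k$. As $K_1K_2=K_2K_1=0$, for every $F$ we have
\begin{equation}\label{eq:cross}
[K_\pm,F]_2=[K_1,F]_2+[K_2,F]_2\mp2(K_1FK_2+K_2FK_1).
\end{equation}
Moreover $K_1FK_2=|\phi\rangle\langle\chi|\otimes Z_yF_{\phi\chi}Z_z$. For $F=G$, this operator and its adjoint vanish by~\eqref{eq:phichi}. So both $K_+$ and $K_-$ have the first property.

Finally, let $Y=K_1VK_2+K_2VK_1$. Then $\ntr(Z_yZ_zY_{\phi\chi})=\ntr V_{\phi\chi}$. The left side is a combination, with weights of magnitude at most $1$, of the coefficients in $Y$ of the $4^{|\Gamma|}$ operators $P_\Gamma Z_yZ_z$, where $P_\Gamma$ is a Pauli operator on $\Gamma$. So one of them, $P$, has a coefficient of magnitude at least $4^{-|\Gamma|}|\ntr V_{\phi\chi}|$, and $P\notin\cP_r$. By~\eqref{eq:cross}, $[K_-,V]_2-[K_+,V]_2=4Y$. Hence one of $K_+,K_-$ has the second property.
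\end{proof}

\section{Algorithm and analysis}\label{sec:alg}

\begin{theorem}[Learning in time polynomial in $\beta$]\label{thm:main}
For all $d,k\ge1$ and $r>12k$, there are constants $C,L_0$ such that the following holds for $L\ge L_0$. Let $\beta\in[1,\infty)$ and $\eps,\delta\in(0,\frac12)$, and let $H$ be as in Definition~\ref{def:smooth}, with
\[
\sigma\le\Big(\frac{\tau\delta}{n\beta}\Big)^C.
\]
With probability at least $1-\delta$ over $H$ and the measurements, Algorithm~\ref{alg} outputs $\hat\lambda$ with $|\hat\lambda-\lambda/|\lambda|_2|_2\le\eps$. It makes single-qubit measurements on
\[
O\big(\sigma^{-100d}\eps^{-2}\log(n/\delta)\big)
\]
copies of $\rho_H$, and its running time is polynomial in this number.

The same holds for $\beta=\infty$, with $1/\Delta$ replacing $\beta$ in the bound on $\sigma$, if $H_0$ has a unique ground state with gap at least $\Delta\in(0,1]$ and $\tau\le\Delta/(4|\cP_k|)$.
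\end{theorem}

\paragraph{Presenting the linear system.}
Let $\ell$ be a constant depending only on $d$ and $r$, which we fix in Section~\ref{sec:cover}. Define a real matrix $\mathsf D$ and the residual of a candidate $V\in\cF_r$ by
\[
\mathsf D_{A,a}=\langle\ii[E_a,A]\rangle_H\quad(A\in\cP_{2\ell},\ a\in\cP_r),\qquad
\res(V)=\max_{A\in\cP_{2\ell}}|\langle[V,A]\rangle_H|=|\mathsf Dv|_\infty.
\]
Then $\mathsf D\lambda=0$. In each row and column, only $O(1)$ of the commutators are nonzero, and each such entry is $\pm2$ times the expectation of a Pauli operator of constant weight.

\begin{algorithm}[Learning from stationarity~\cite{BAL}]\label{alg}
Let $\eps_0=c\,\eps\sigma^{45d+5}$ for a small constant $c$.
\begin{enumerate}
\item On $O(\eps_0^{-2}\log(n/\delta))$ copies, measure every qubit in a random Pauli basis.
\item By empirical averages, form an estimate $\hat{\mathsf D}$ of $\mathsf D$ and an estimate $\hat e_a$ of each $\langle E_a\rangle_H$. Entries whose commutator vanishes are set to zero.
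\item Output a unit vector $\hat\lambda$ minimizing $|\hat{\mathsf D}\hat\lambda|_2$, with its sign chosen so that $\sum_a\hat\lambda_a\hat e_a\le0$.
\end{enumerate}
\end{algorithm}

\paragraph{Setting the parameters.}
Put $M=(n\beta/\tau\delta)^{C_0}$ and $N=M^{C_1}$, with $1/\Delta$ in place of $\beta$ in the gapped case. The constants are chosen in the order $\ell,C_0,C_1,C$. We write $O^*(x)$ for a quantity of norm at most $M^{O(1)}x$, where the exponent does not depend on $C$. By taking $C$ large, we make each $O^*(\sigma^{1/8})$ quantity below smaller than $1/M$.

We apply Fact~\ref{fact:smooth} only to Hamiltonians within $O^*(\sigma)$ of $G$. In the gapped case, all of these have gap at least $\Delta/4$. So in both cases the first two derivatives of the state are $O^*(1)$, and the two cases have the same proof.

Call $G$ \emph{regular} if
\begin{enumerate}
\item[(R1)] $\langle[W,[G,W]]\rangle_G\ge\|W\|^2/M$ for all traceless Hermitian $W$ supported in a ball of radius $\ell$, and
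\item[(R2)] $|g_{Z_x}|\ge2/M$ for all sites $x$.
\end{enumerate}
For large $C_0$, Corollary~\ref{cor:coercive} and a union bound show that $G$ is regular with probability at least $1-\delta/4$.

\paragraph{Analyzing the linear system.}
We measure the failure of $V$ to be proportional to $H$ near a site by its \emph{deviation}
\[
\dev_V(x)=\max\big\{|\lambda_av_b-\lambda_bv_a|:\ a,b\in\cP_r\text{ anchored within distance $1$ of }x\big\}.
\]
Adding a multiple of $H$ to $V$ does not change it. Suppose that $G$ is regular, so that $|\lambda_{Z_x}|\ge1/M$, and put $\kappa(x)=v_{Z_x}/\lambda_{Z_x}$. Then $|v_a-\kappa(x)\lambda_a|\le M\dev_V(x)$ for $a$ anchored at $x$, and $|\kappa(x)-\kappa(y)|\le M^2\dev_V(x)$ for $y$ adjacent to $x$. Summing along paths, if $\dev_V\le\eta$ on a connected set $S$, then
\begin{equation}\label{eq:path}
|\kappa(x)-\kappa(y)|+|v_a-\kappa(x)\lambda_a|=O(|S|M^2\eta)\qquad\text{for $x,y\in S$ and $a$ anchored in $S$.}
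\end{equation}

A \emph{window} is a nonempty subset $\Omega$ of a ball of radius $\ell$. Let $\Omega^t$ be the set of sites at distance greater than $t$ from the complement of $\Omega$. A term in $\cP_r$ is a \emph{boundary term} if it is anchored in $\Omega$ but not supported in $\Omega^{2r}$. Let $\cI$ be the space of \emph{all} traceless Hermitian operators supported in $\Omega^{2r}$, of any range. For a Hamiltonian $H'$, let $D_{H'}V$ be the linear functional $A\mapsto\langle\ii[V,A]\rangle_{H'}$ on Hermitian operators supported in $\Omega^r$. Testing with $A=-\ii[G,W]$ shows that (R1) implies
\begin{equation}\label{eq:dirichlet}
\|W\|\le O(M)\,\|D_GW\|\qquad\text{for all }W\in\cI.
\end{equation}

\begin{definition}[Patterns and witnesses]
A \emph{pattern} consists of a window $\Omega$, a nonempty set $T\subseteq\Omega^{10r}$ of sites at pairwise distance greater than $10r$, and numbers $u_a,c_a\in[-N,N]$ for each boundary term $a$. A \emph{witness} for the pattern at $H$ is an operator $V\in\cF_r$, all of whose terms are anchored in $\Omega$, such that
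\begin{enumerate}
\item[(W1)] $|v_a|\le N$ for all $a$;
\item[(W2)] $\|D_HV\|\le N\sigma^3$;
\item[(W3)] $|v_a-u_a-c_a\lambda_a|\le N\sigma^3$ for all boundary terms $a$;
\item[(W4)] $\dev_V(x)\ge\sigma^{1/2}/N$ for all $x\in T$.
\end{enumerate}
\end{definition}

Thus a witness is a local approximate solution with prescribed boundary values that deviates from $H$ at every site of $T$. The analysis consists of two lemmas, proved in Sections~\ref{sec:unlikely} and~\ref{sec:cover}.

\begin{lemma}[Witnesses are unlikely]\label{lem:unlikely}
Fix a regular $G$ and a pattern. The probability over $R$ that the pattern has a witness is $O^*(\sigma^{|T|/8})$.
\end{lemma}

\begin{lemma}[Few patterns suffice]\label{lem:cover}
For suitable $\ell$ and $C_1$, there is a family of patterns, independent of $G$ and $R$, with $\sum\sigma^{|T|/8}=O^*(\sigma^{1/8})$ and the following property. If $G$ is regular and some $V\in\cF_r$ has $\max_x\dev_V(x)=1$ and $\res(V)\le\sigma^{45d+3}$, then some pattern in the family has a witness.
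\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the two lemmas and a union bound, with probability at least $1-\delta/2$, $G$ is regular and no $V$ as in Lemma~\ref{lem:cover} exists. By homogeneity, $\max_x\dev_V(x)\le\sigma^{-45d-3}\res(V)$ for all $V\in\cF_r$. Applying~\eqref{eq:path} with $S=\Lambda$, we obtain
\begin{equation}\label{eq:ident}
\min_{\alpha\in\mathbb R}|V-\alpha H|_2\le\sigma^{-45d-4}\res(V)\qquad\text{for all }V\in\cF_r.
\end{equation}

We estimate $O(n)$ Pauli operators, and each is measured with constant probability on each copy. By Hoeffding's inequality, with probability at least $1-\delta/2$ all estimates are accurate to $\eps_0$. Sparsity then gives $\|\hat{\mathsf D}-\mathsf D\|=O(\eps_0)$. Since $\mathsf D\lambda=0$, the minimizer satisfies $|\mathsf D\hat\lambda|_2=O(\eps_0)$. By~\eqref{eq:ident}, it lies within $\eps\sigma$ of one of $\pm\lambda/|\lambda|_2$. Accordingly, $\sum_a\hat\lambda_a\hat e_a=\pm\langle H\rangle_H/|\lambda|_2+O^*(\sigma)$. Fact~\ref{fact:energy} and (R2) give $\langle H\rangle_H/|\lambda|_2\le-M^{-O(1)}$, so the algorithm picks the correct sign. The sample bound follows from $90d+10\le100d$.
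\end{proof}

\begin{remark}[The correlation matrix]
For a Pauli operator $A$, we have $|\langle[V,A]\rangle_H|^2\le4(\langle V^2\rangle_H-\langle V\rangle_H^2)$. So~\eqref{eq:ident} also shows that the correlation matrix of~\cite{QR} has second-smallest eigenvalue at least $\sigma^{100d}$.
\end{remark}

\section{A proof that witnesses are unlikely (Lemma~\ref{lem:unlikely})}\label{sec:unlikely}

Identify $R$ with its coefficient vector, and let $\cE\subseteq[-1,1]^{\cP_r}$ be the closed set of those $R$ for which the pattern has a witness. We may assume that $\cE$ is nonempty. Fix one of its points, and a witness $V^\circ$ there.

\paragraph{All witnesses are close.}
Let $V$ be a witness at any point of $\cE$. By (W1), (W2) and Fact~\ref{fact:smooth}, $D_GV=O^*(\sigma)$. By (W3), its boundary coefficients are $u_a+c_ag_a+O^*(\sigma)$. The same holds for $V^\circ$. So $V-V^\circ=W+O^*(\sigma)$ for some $W\in\cI$ with $D_GW=O^*(\sigma)$, and~\eqref{eq:dirichlet} gives
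\begin{equation}\label{eq:close}
V=V^\circ+O^*(\sigma).
\end{equation}

\paragraph{Choosing the directions.}
Replacing $\lambda$ by $g$ in the definition of $\dev_{V^\circ}$ changes it by $O^*(\sigma)$. So for each $x\in T$, (W4) and Lemma~\ref{lem:gadget} provide an operator $K_x$ and a Pauli operator $P_x\notin\cP_r$ whose coefficient $\pi_x$ in $[K_x,V^\circ]_2$ satisfies
\begin{equation}\label{eq:signal}
|\pi_x|\ge M^{-O(1)}\sigma^{1/2}.
\end{equation}
For $s\in[-1,1]^T$, let $K(s)=\sum_xs_xK_x$ and $U_s=e^{\ii\sigma K(s)}$. No term in $\cP_r$ meets the supports of two different $K_x$. Hence
\[
[K(s),F]_2=\sum_xs_x^2[K_x,F]_2\qquad\text{for }F\in\cF_r,
\]
and the summands have disjoint supports, each within distance $3r$ of its site $x$. Set
\[
S_s=\ii[K(s),G]-\frac\sigma2[K(s),G]_2.
\]
By Lemma~\ref{lem:gadget}, $S_s\in\cF_r\cap\cI$. Also $\|S_s\|=O(1)$, and
\begin{equation}\label{eq:conj}
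U_sGU_s^\dagger=G+\sigma S_s+O(\sigma^3).
\end{equation}

Let $s$ be uniform. By translation invariance of volume, $\vol(\cE)=\int\Pr_s[R+S_s\in\cE]\,dR$. The integrand vanishes outside a box obtained from $[-1,1]^{\cP_r}$ by stretching $O(1)$ coordinates by a constant factor. It therefore suffices to show, for each fixed $R$ with coefficients $O(1)$, that
\begin{equation}\label{eq:fiber}
\Pr_s[R+S_s\in\cE]=O^*(\sigma^{|T|/8}).
\end{equation}

\paragraph{Solving the system in the rotated frame.}
Fix such an $R$, and put $\bar H=G+\sigma R$ and $H_s=\bar H+\sigma S_s$. By~\eqref{eq:conj},
\[
\tilde H_s:=U_s^\dagger H_sU_s=G+\sigma U_s^\dagger RU_s+O(\sigma^3)=\bar H-\sigma^2\ii[K(s),R]+O^*(\sigma^3).
\]
Hence Fact~\ref{fact:smooth} gives
\begin{equation}\label{eq:response}
D_{\tilde H_s}=D_{\bar H}+\sigma^2D'(s)+O^*(\sigma^3),
\end{equation}
where $D'(s)=O^*(1)$ depends linearly on $s$. We need no other information about $D'$.

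Suppose that $R+S_s\in\cE$. Let $V_s$ be a witness at $H_s$, and put $\tilde V_s=U_s^\dagger V_sU_s$. By~\eqref{eq:close}, $\tilde V_s=V^\circ+O^*(\sigma)$. Conjugation by $U_s$ preserves the operators supported in $\Omega^r$, so (W2) gives $D_{\tilde H_s}\tilde V_s=O^*(\sigma^3)$. With~\eqref{eq:response}, this yields
\begin{equation}\label{eq:rotated}
D_{\bar H}\tilde V_s=-\sigma^2D'(s)V^\circ+O^*(\sigma^3).
\end{equation}
Since $S_s\in\cI$, the boundary coefficients of $H_s$ equal those of $\bar H$, which we call $\bar\lambda_a$. Let $V_\partial=\sum_a(u_a+c_a\bar\lambda_a)E_a$, summed over the boundary terms. This operator does not depend on $s$. By (W3), and because $\tilde V_s-V_s\in\cI$,
\[
\tilde V_s=V_\partial+W_s+O^*(\sigma^3)\qquad\text{for some }W_s\in\cI.
\]
As $D_{\bar H}=D_G+O^*(\sigma)$, inequality~\eqref{eq:dirichlet} shows that the restriction of $D_{\bar H}$ to $\cI$ has a linear left inverse $\mathcal L$ of norm $O^*(1)$. Applying $\mathcal L$ to~\eqref{eq:rotated} determines $W_s$, and we get
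\begin{equation}\label{eq:affine}
\tilde V_s=Y_0+\sigma^2Y(s)+O^*(\sigma^3),\qquad Y_0=V_\partial-\mathcal LD_{\bar H}V_\partial,\quad Y(s)=-\mathcal LD'(s)V^\circ.
\end{equation}
Here $Y_0$ is independent of $s$, and $Y(s)=O^*(1)$ is linear in $s$.

\paragraph{Rotating back.}
Expand $V_s=U_s\tilde V_sU_s^\dagger$ to second order in $\sigma K(s)$. Use~\eqref{eq:affine} in the terms of order zero and one, and $\tilde V_s=V^\circ+O^*(\sigma)$ in the term of order two. This gives
\[
V_s=\underbrace{Y_0+\sigma^2Y(s)+\sigma\ii[K(s),Y_0]}_{\text{affine in }s}-\frac{\sigma^2}2\sum_{x\in T}s_x^2[K_x,V^\circ]_2+O^*(\sigma^3).
\]
Since $V_s\in\cF_r$, the coefficient of $P_x$ on the left is zero. Take this coefficient on the right, divide by $-\sigma^2\pi_x/2$, and use~\eqref{eq:signal}. We find that
\[
|s_x^2+(As+b)_x|=O^*(\sigma^{1/2})\qquad\text{for all }x\in T,
\]
for a real matrix $A$ and a real vector $b$ that do not depend on $s$. As $|T|=O(1)$, Lemma~\ref{lem:quad} gives~\eqref{eq:fiber}. \qed

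\section{A proof that few patterns suffice (Lemma~\ref{lem:cover})}\label{sec:cover}

Put $w=10r$, and write $B(x,t)$ for the ball of radius $t$ around $x$. We first show how to choose a magnitude and a radius at which the bulk dominates the boundary.

\begin{lemma}[Choosing a scale]\label{lem:scale}
For every constant $\Theta$ there is a constant $\ell$ with the following property. Let $\emptyset=X_0\subseteq X_1\subseteq\cdots$ be subsets of $\Lambda$, and let $x_0\in X_1$. Then there are $1\le j\le90d+1$ and $w\le t\le\ell$ such that $B=B(x_0,t)$ and $\Sigma=B\setminus B(x_0,t-w)$ satisfy
\[
|X_j\cap B|\ge\Theta\big(|X_{j-1}\cap B|+|X_{j+5}\cap\Sigma|\big).
\]
\end{lemma}
\begin{proof}
Choose an integer $h\ge3w$ with $h^{1/6}\ge4\Theta$ and $2^h>h^{3d(90d+6)}$, and put $\ell=wh^2$. A ball of radius $\ell$ has at most $h^{3d}$ sites. For $t\le\ell$, the product $\prod_{j=1}^{90d+6}|X_j\cap B(x_0,t)|$ thus lies between $1$ and $h^{3d(90d+6)}$. So among the radii $0,wh,2wh,\dots,\ell$ there are consecutive ones, $t_1<t_2$, between which the product at most doubles. Each factor then at most doubles as well.

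Let $n_j=|X_j\cap B(x_0,t_2)|$, and call $j$ a \emph{jump} if $n_j\ge h^{1/6}n_{j-1}$. Then $1$ is a jump, and there are at most $18d$ others, since $1\le n_j\le h^{3d}$. Hence some jump $j\le90d+1$ is followed by five non-jumps, and so $n_{j+5}\le h^{5/6}n_j$.

The annulus between the radii $t_1$ and $t_2$ consists of $h$ shells of width $w$. One of them, $\Sigma$, contains at most $n_{j+5}/h\le h^{-1/6}n_j$ sites of $X_{j+5}$. The corresponding ball has $|X_{j-1}\cap B|\le h^{-1/6}n_j$ and $|X_j\cap B|\ge n_j/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $m_0=O(1)$ bound the number of terms in $\cP_r$ with a given anchor. We take $\ell$ from Lemma~\ref{lem:scale}, for a large constant $\Theta$ depending only on $d$ and $r$.

\paragraph{The family.}
A pattern of the \emph{first kind} is built from a window $\Omega$, a partition of $\Omega\setminus\Omega^w$ into $p\ge1$ \emph{cells}, and an admissible set $T$ with $|T|\ge(24m_0+1)p$. Every boundary term is anchored in some cell. For each cell, the boundary terms anchored there get data in one of two ways:
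\begin{itemize}
\item $u_a=0$, and $c_a$ takes one common value; or
\item if the cell is a single site, $c_a=0$ and the $u_a$ are arbitrary.
\end{itemize}
All values are integer multiples of $\sigma^3$ in $[-N,N]$. There are $O(n)$ choices of the window, the cells and $T$, and for each there are $O^*(\sigma^{-3m_0p})$ choices of data. Since $|T|/8-3m_0p\ge1/8$, these patterns contribute $O^*(\sigma^{1/8})$ to the sum.

Patterns of the \emph{second kind} occur only for $d=1$. Here $\Omega$ is a ball, $T$ is its center, and all $u_a=0$. We set $c_a=0$ at the left end of $\Omega$ and $c_a=1$ at the right end. There are $O(n)$ such patterns, so they also contribute $O^*(\sigma^{1/8})$.

\paragraph{Localizing a solution.}
Let $V$ be as in the lemma, and choose $x_0$ with $\dev_V(x_0)=1$. Apply Lemma~\ref{lem:scale} to the sets $X_j=\{x:\dev_V(x)>\sigma^{j/2}\}$ to obtain $j$, $B$ and $\Sigma$. Put
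\[
\eta=\sigma^{(j-1)/2}\ge\sigma^{45d},\qquad\Xi=B\setminus X_{j-1},\qquad q=|X_{j-1}\cap B|+|X_{j+5}\cap\Sigma|.
\]
Then $\dev_V\le\eta$ on $\Xi$, and $\dev_V\le\eta\sigma^3$ outside $X_{j+5}$. For a connected component $\Omega$ of $\Xi$ and a site $x_1\in\Omega$, define
\[
V'=\frac1\eta\sum_{a\text{ anchored in }\Omega}\big(v_a-\kappa(x_1)\lambda_a\big)E_a.
\]
This operator has four properties.
\begin{enumerate}
\item[(i)] Its coefficients are $O(M^2)$, by~\eqref{eq:path}.
\item[(ii)] $\|D_HV'\|=O(\res(V)/\eta)=O(\sigma^3)$. Indeed, operators on $\Omega^r$ commute with all terms anchored outside $\Omega$, and $D_HH=0$.
\item[(iii)] For each component of $\Sigma\setminus X_{j+5}$ inside $\Omega$, there is a number $c=O(M^2)$ with $v_a'=c\lambda_a+O(M^2\sigma^3)$ for all $a$ anchored in that component. This follows from~\eqref{eq:path}, with $c=(\kappa(x_2)-\kappa(x_1))/\eta$ for a site $x_2$ of the component.
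\item[(iv)] $\dev_{V'}=\dev_V/\eta>\sigma^{1/2}$ on $X_j\cap\Omega^w$.
\end{enumerate}

\paragraph{Case 1: $q\ge1$.}
Partition $\Xi\setminus\Xi^w$ into cells, namely the components of $\Sigma\setminus X_{j+5}$ and the remaining sites taken singly. The shell $\Sigma$ has at most two components, and deleting a site creates at most $3^d$ more. Each remaining site lies in $\Sigma\cap X_{j+5}$ or within distance $w$ of $X_{j-1}\cap B$. So there are $O(q)$ cells.

Similarly, a site of $X_j\cap B$ that is not in $\Xi^w$ lies in $\Sigma\cap X_{j+5}$ or within distance $w$ of $X_{j-1}\cap B$. Hence $|X_j\cap\Xi^w|\ge(\Theta-O(1))q$. Greedily choose a constant fraction of these sites at pairwise distance greater than $w$. The constants in these counts depend only on $d$ and $r$. So for large $\Theta$, the chosen sites outnumber the cells by a factor of at least $24m_0+1$.

Each cell lies in one component $\Omega$ of $\Xi$, each component contains a cell, and $\Omega^w=\Omega\cap\Xi^w$. By averaging, some component contains $p\ge1$ cells and a set $T$ of at least $(24m_0+1)p$ chosen sites. Form $V'$ for this component. Round the numbers $c$ from (iii), and the boundary coefficients $v_a'$ on the other cells, to multiples of $\sigma^3$. This defines a pattern of the first kind, and by (i)--(iv), $V'$ is a witness for it once $C_1$ is large enough.

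\paragraph{Case 2: $q=0$.}
Since $x_0\in X_1$, we have $j=1$, $\eta=1$ and $\Omega=B$. If $d\ge2$, the shell $\Sigma$ is connected. Take $x_1\in\Sigma$ and set $c=0$. If $d=1$, take $x_1$ in the left component of $\Sigma$, and let $c$ be the number that (iii) assigns to the right component. In both cases, (iii) holds with the number $0$ on the component containing $x_1$.

The boundary coefficients of $V'$ are now $O^*(|c|+\sigma^3)$. Also $D_GV'=O^*(\sigma)$, by (i), (ii) and Fact~\ref{fact:smooth}. So~\eqref{eq:dirichlet} gives $V'=O^*(|c|+\sigma)$. As $\dev_{V'}(x_0)=1$, we conclude that $|c|\ge M^{-O(1)}$. In particular $d=1$. None of these exponents depends on $C_1$. So for large $C_1$, the operator $V'/c$ is a witness for a pattern of the second kind.
\end{proof}

\section{Zero temperature without a gap}

The temperature entered the proof only through Fact~\ref{fact:smooth}, which we needed because our conjugations do not preserve the range of $R$. If the diagonal part of the Hamiltonian is known, we can use single-qubit unitaries instead, and these preserve the range exactly. Call a term \emph{diagonal} if it is a product of $Z$ operators.

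\begin{theorem}[Learning at zero temperature without a gap]\label{thm:diag}
Fix $d,k\ge1$, and let $L$ exceed a constant depending on them. Let $G$ be as in Definition~\ref{def:smooth}, and let $\beta\in[1,\infty]$ and $\eps,\delta\in(0,\frac12)$. There is an algorithm that, given the coefficients of the diagonal terms of $G$ and copies of $\rho_G$, estimates every coefficient of $G$ to error $\eps$, with probability at least $1-\delta$ over $G$ and the measurements. It uses $(n/\tau\delta)^{O(1)}\eps^{-2}$ copies, single-qubit measurements, and time polynomial in the number of copies. The constants do not depend on $\beta$.
\end{theorem}

We reuse the notation of Section~\ref{sec:alg} with the following changes. We set $r=k$ and $H=G$. We put $M=(n/\tau\delta)^{C_0}$, and $\sigma=M^{-C}$ is now only a parameter of the analysis. Candidates and witnesses $V$ have no diagonal terms, patterns have all $c_a=0$, and $\dev_V(x)$ is the largest $|v_a|$ among terms anchored at $x$.

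Lemma~\ref{lem:cover} remains true. Its proof applies with $\kappa$ and all numbers $c$ replaced by $0$, since~\eqref{eq:path} then holds by definition. In Case 2, $V'$ is itself a witness for the pattern with $\Omega=B$, $T=\{x_0\}$ and $u=0$. We take these $O(n)$ patterns as the second kind, in every dimension. It remains to replace Lemma~\ref{lem:unlikely}.

\begin{lemma}\label{lem:diag}
For each pattern, the probability that $G$ satisfies \emph{(R1)} and the pattern has a witness is $O^*(\sigma^{|T|/8})$.
\end{lemma}
\begin{proof}
Let $\cE$ be the set of such $G$. For each site $y$ within distance $k$ of $T$, draw $U_y$ independently from the Haar measure on $SU(2)$ conditioned on $\|U_y-I\|\le\tau$, and let $U=\bigotimes_yU_y$. Conjugation by $U$ acts orthogonally on the coefficients. It affects $O(1)$ of them, and moves each by $O(\tau)$ when they are bounded. So $\vol(\cE)=\int\Pr_U[UGU^\dagger\in\cE]\,dG$, and the integrand vanishes outside a box whose volume is $O(1)$ times that of the support of the law of $G$. It suffices to bound the integrand.

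Fix a $G$ for which the integrand is nonzero. Property (R1) is invariant under single-qubit unitaries, so $G$ satisfies it. Whenever $UGU^\dagger\in\cE$, with witness $V_U$, the operator $U^\dagger V_UU$ has boundary coefficients $u_a+O^*(\sigma^3)$, and its image under $D_G$ is $O^*(\sigma^3)$. Fix one such operator $\tilde V$. By~\eqref{eq:dirichlet}, every witness satisfies
\[
V_U=U\tilde VU^\dagger+O^*(\sigma^3).
\]

Let $x\in T$. Single-qubit unitaries preserve the Euclidean norm of the coefficients with a given support. So by (W4), there is a set $S\ni x$ of diameter at most $k$ such that some term with support exactly $S$ has coefficient at least $M^{-O(1)}\sigma^{1/2}$ in magnitude in $\tilde V$. The coefficient of $\prod_{y\in S}Z_y$ in $U\tilde VU^\dagger$ is a multilinear form $f_x$ in the Bloch vectors $\mathbf n_y$ of $U_y^\dagger ZU_y$. The coefficients of this form are those of $\tilde V$ with support $S$. Since $V_U$ has no diagonal terms, $UGU^\dagger\in\cE$ forces $f_x=O^*(\sigma^3)$.

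For $\mathbf n$ uniform on the sphere, $\mathbf v\cdot\mathbf n$ is uniform on $[-|\mathbf v|_2,|\mathbf v|_2]$. Hence $\E|\mathbf v\cdot\mathbf n|^{-1/2}\le2|\mathbf v_i|^{-1/2}$ for each coordinate $i$. Each $\mathbf n_y$ has density $O(\tau^{-3})$ with respect to the uniform measure. Integrating over one site at a time gives $\E|f_x|^{-1/2}=O^*(\sigma^{-1/4})$. By Markov's inequality, $f_x=O^*(\sigma^3)$ has probability $O^*(\sigma^{5/4})$. These events are independent for different $x\in T$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}]
Combine Corollary~\ref{cor:coercive}, Lemma~\ref{lem:diag} and the modified Lemma~\ref{lem:cover}. With probability at least $1-\delta/2$, every $V\in\cF_k$ without diagonal terms satisfies
\[
\max_a|v_a|\le\sigma^{-45d-3}\res(V).
\]
Estimate $\mathsf D$ entrywise to error $\eps_0=c\,\eps\sigma^{45d+3}$, as in Algorithm~\ref{alg}. By linear programming, find $\hat g\in[-2,2]^{\cP_k}$ that has the given diagonal coefficients and minimizes $|\hat{\mathsf D}\hat g|_\infty$. The true vector $g$ is feasible, $\mathsf Dg=0$, and the rows of $\hat{\mathsf D}-\mathsf D$ have $O(1)$ nonzero entries. So $|\mathsf D(\hat g-g)|_\infty=O(\eps_0)$. The difference $\hat g-g$ has no diagonal terms, and hence $|\hat g-g|_\infty\le\eps$ for small enough $c$.
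\end{proof}

\end{document}
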